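# The exact order of an N-token attention integrator: Dahlquist's barriers when the weights can vary

Claude

*Autonomous unpublished manuscript*

## Learned time integration

A classical multistep method applies the same weights at every step. An attention block can choose new weights at each step. This paper determines what that freedom is worth for a window of $N$ past states.

| | Constant weights (Dahlquist) | Varying weights (proved here) |
|---|---|---|
| Highest stable order, explicit | $N$ | **exactly $2N-1$**, for $N\ge2$ |
| Highest stable order, implicit | at most $N+2$ | **exactly $2N$**, for $N\ge3$ |
| Least error amplification at explicit order $N+d$ | infinite | **$(N/d)^{\Theta(d)}$**, for $10\le d\le N/20$ |
| Highest A-stable order, over all $N$ | 2 | **unbounded** |

The impossibility statements in the first three rows cover every rule that reads the window, including nonlinear and discontinuous ones. The matching methods have periodic weights, and the explicit ones are realized by one softmax block.

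## Outline

1. Background and the question
2. Construction and convergence analysis
3. Optimality of the order
4. The price of order, stiff problems, and summary

## 1.1 Multistep methods

**Problem setup:**

$$u'=f(t,u),\qquad t\in[0,1],\qquad t_j=jh,\qquad F_j=f(t_j,y_j).$$

Here $y_j\approx u(t_j)$ is the state of an ODE or of a spatially discretized PDE. An $N$-step formula expresses $y_{j+1}$ linearly in the last $N$ values and slopes. An implicit formula also uses $F_{j+1}$. A formula has *order* $p$ if it is exact for polynomials of degree at most $p$.

**Constant weights meet two barriers.** A formula is zero-stable if its solutions for $f=0$ are bounded.

- **First barrier [1].** A zero-stable $N$-step formula has order at most $N$ if it is explicit, and at most $N+2$ if it is implicit.
- **Second barrier [2].** An A-stable formula has order at most 2.

Interpolation alone would allow orders $2N-1$ and $2N$.

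*[1] G. Dahlquist, Math. Scand. 4 (1956), 33–53; see also Hairer, Nørsett and Wanner, Solving Ordinary Differential Equations I, Theorem III.3.5. [2] G. Dahlquist, BIT 3 (1963), 27–43.*

## 1.2 Methods with varying weights

**(I) Cycling through several formulas.** Donelson and Hansen [3] discovered that this can give stable implicit methods of order $2N-1$, and gave examples with $N\le4$. Cancellation of local errors over a cycle can add one order; this mechanism is analysed by Skeel [4] and Albrecht [5]. I know of no earlier construction for general $N$, and of no sharp estimate of its cost.

**(II) Periodic feedback.** Stabilization by a periodic scalar gain is studied by Aeyels and Willems [6] and Leonov [7]. Lemma 2(b) below is a result of this kind, with a direct proof.

**(III) Stiff methods.** Cyclic formulas of particular orders were designed in [8]. Among schemes that solve one stage at a time, A-stable Runge–Kutta methods up to order eight appear in [9], and A-stable peer methods with three and four stages in [10].

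*[3] J. Donelson and E. Hansen, SIAM J. Numer. Anal. 8 (1971), 137–157. [4] R. Skeel, SIAM J. Numer. Anal. 13 (1976), 664–685. [5] P. Albrecht, Numer. Math. 29 (1978), 381–396. [6] D. Aeyels and J. L. Willems, Automatica 28 (1992), 1159–1168. [7] G. A. Leonov, The Brockett problem for linear discrete control systems, Autom. Remote Control 63 (2002). [8] J. Tendler, T. Bickart and Z. Picel, ACM Trans. Math. Software 4 (1978), 339–368. [9] Y. Alamri and D. Ketcheson, arXiv:2211.14574. [10] B. Schmitt, arXiv:1506.05738.*

## 1.3 Self-attention as a time integrator

The convergence argument for AttnPINNs [11], following [12], lets a block with context length $N$ imitate the Adams–Bashforth formula of order $N$. That work also suggests that attention can do substantially better than classical integrators. To decide this, we allow arbitrary functions of the window.

Throughout, $n=N-1$. We set $\iota=0$ in the explicit case and $\iota=1$ in the implicit case.

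**Definition 1.** An *$N$-token rule* is any family of maps
$$y_{j+1}=\Phi_{j,h}(y_{j-n},\dots,y_j;\ hF_{j-n},\dots,hF_{j+\iota}).$$

**Definition 2.** A *test problem* is an equation $u'=f(t)$ whose solution $u$ is a polynomial of degree at most $2N$ with coefficients in $[-1,1]$. A rule has *order $p$ with amplification $K\ge1$* if there is $C$ such that
$$|y_j-u(t_j)|\le K\delta+Ch^p \tag{1}$$
for all small $h$, all test problems, and all runs in $[0,1]$ that start at any step from values with errors at most $\delta$. Let $\kappa(N,p)$ be the infimum of $K$ over explicit rules of order $p$.

This asks very little of a rule, which strengthens the impossibility results. The methods we construct converge for all Lipschitz equations with smooth solutions.

*[11] J. Song (supervisor Z. Yan), AttnPINNs: Physics-informed neural networks under the self-attention mechanism for solving PDEs, presentation, Brown University, 2024. [12] N. Geneva and N. Zabaras, Neural Netw. 146 (2022), 272–289.*

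## 2.1 The framework of cyclic attention integrators

In algebraic arguments we take $h=1$. We write $\mathcal P_q$ for the real polynomials of degree at most $q$, with $\mathcal P_{-1}=\{0\}$.

**Component 1: Increments and cells.** With $x_i=y_{i+1}-y_i$, a formula that is exact for constants reads
$$x_j=\sum_{i=j-n}^{j-1}a_{ji}x_i+h\sum_{i=j-n}^{j+\iota}b_{ji}F_i. \tag{2}$$
Call $[i,i+1]$ cell $i$, and put
$$\langle w\rangle_i=\int_i^{i+1}w,\qquad \omega_j(t)=\prod_{i=j-n}^{j+\iota}(t-i).$$
Given the $a_{ji}$, one can choose the $b_{ji}$ to obtain order $N+\iota+d$ if and only if
$$\langle w\rangle_j=\sum_i a_{ji}\langle w\rangle_i\qquad\text{for all }w\in\omega_j\mathcal P_{d-1}. \tag{3}$$
Indeed, a functional on $\mathcal P_{N+\iota+d-1}$ is a combination of the evaluations at the nodes exactly when it vanishes on their common kernel.

Since $\omega_j$ has constant sign inside each cell, $\langle\omega_jr\rangle_i=0$ forces a zero of $r$ inside cell $i$. Hence
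$$\langle\omega_jr\rangle_i=0\ \text{ on more than $\deg r$ cells}\quad\Longrightarrow\quad r=0. \tag{4}$$

**Component 2: The cycle.** A *cyclic method* of period $L$ uses formulas (2) with $a_{j+L,i+L}=a_{ji}$ and $b_{j+L,i+L}=b_{ji}$. It is *zero-stable with constant $K$* if, for $F=0$ and any starting step, all values are bounded by $K$ times the largest starting value in modulus.

**Component 3: A one-parameter formula.** Let $p=2N-1+\iota$. The $N$ values and $N+\iota$ slopes at step $j$ determine a unique interpolant $P_j\in\mathcal P_p$. To see this, suppose the data vanish. Then $P_j'=\omega_jr$ with $\deg r\le N-2$, and $N-1$ cell integrals vanish, so (4) gives $P_j=0$.

We use the formula
$$y_{j+1}=P_j(j+1)+\theta_jP_j^{(p)}. \tag{5}$$
It has order $p-1$ for every $\theta_j$, and order $p$ when $\theta_j=0$.

When all slopes vanish, put $X_j=(x_{j-n},\dots,x_{j-1})$. There are linear forms $\alpha,\beta$ on $\mathbb R^n$ such that
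$$P_j(j+1)-y_j=\alpha(X_j),\qquad P_j^{(p)}=\beta(X_j).$$
**Every coefficient of $\beta$ is nonzero.** Otherwise the interpolant for some coordinate vector $X_j$ would have derivative $\omega_jr$ with $\deg r\le N-3$. It would have $N-2$ vanishing cell integrals and one nonzero one, contrary to (4).

Now apply (5) to $u=\sigma t^p/p!$, where $\sigma\in\{0,1\}$, with exact slopes and values $y_i=u(i)+e_i$. The error increments $x_i=e_{i+1}-e_i$ satisfy
$$x_j=\alpha(X_j)+\theta_j\bigl(\sigma+\beta(X_j)\bigr). \tag{6}$$
Call step $j$ *active* if $\sigma+\beta(X_j)\ne0$. At an active step, the choice of $\theta_j$ gives $x_j$ any value we wish.

**Component 4: The attention layer.** Every explicit cyclic method with $N\ge2$ is a residual softmax block with four heads, reused at each step.

Write the method as
$$y_{j+1}=y_j+\sum_{i=j-n}^j(A_{ji}y_i+B_{ji}hF_i),\qquad \sum_iA_{ji}=0.$$
Replace $L$ by a multiple so that $L\ge N$, and give token $i$ the one-hot code of $i\bmod L$. Put $\varphi_i=1+(i\bmod L)$. On each window, the hyperplanes $\sum v_i=0$ and $\sum v_i/\varphi_i=0$ are distinct. We can therefore write $B_{ji}=B'_{ji}+\varphi_iB''_{ji}$, where $B'$ and $B''$ are periodic with zero row sums.

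For large $\lambda$, the rows of $1/N+A/\lambda$, $1/N+B'/\lambda$ and $1/N+B''/\lambda$ are positive probability vectors. They are softmax weights: use the codes as keys and the lists of logarithms as queries. Give these three heads the values $\lambda y_i$, $\lambda hF_i$ and $\lambda\varphi_ihF_i$. Give a fourth, uniform head the negative of the sum of those values. The four outputs add up to the required increment.

If networks approximate $F_i$ and $\varphi_iF_i$ within $\varepsilon$, each step changes by $O(h\varepsilon)$.

## 2.1.1 Algorithm framework

**Algorithm 1.** Construction of the cycle.

**Require:** $N\ge2$ and $\iota\in\{0,1\}$.

**Ensure:** one period of the sequence $\theta_j$ in (5).

1. Choose a word of parameters that, for $\sigma=0$, maps every state of (6) to zero.
2. For $\sigma=1$, append steps with $\theta_j=0$ until the next step is active.
3. Append $2n+1$ steps so that the periodic solution of (6) with $\sigma=1$ has sum zero over a period.

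Stage 1 gives stability, and Stage 3 recovers the last order. Lemma 2 shows that all three stages can be carried out.

## 2.2 Convergence analysis

**Assumption 1.** *The function $f$ is Lipschitz in $u$, uniformly in $t$, and the solution lies in $C^{p+1}[0,1]$. The starting values have errors at most $\delta$. Each step is computed with an error at most $h\varepsilon$.*

**Lemma 1.** *Consider a zero-stable cyclic method. Let $\tilde y$ satisfy its formulas, with slopes $f(t_i,\tilde y_i)$, up to residuals of size $r$. If $y$ and $\tilde y$ differ by at most $\delta'$ on the starting window, then for small $h$*
$$\max_j|y_j-\tilde y_j|\le C(\delta'+\varepsilon+r/h).$$
*In particular, if all formulas have order $p$, the error is at most $C(\delta+\varepsilon+h^p)$.*

**Proof:** Variation of constants and zero-stability give
$$|y_j-\tilde y_j|\le C\delta'+C\sum_{i\le j}\bigl(h|y_i-\tilde y_i|+h\varepsilon+r\bigr).$$
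For small $h$, absorb the term containing $|y_j-\tilde y_j|$ and apply the discrete Gronwall inequality. For the last statement take $\tilde y_j=u(t_j)$. □

**Steering the parasitic modes:**

**Lemma 2.** *The recurrence (6) has the following properties.*

*(a) If $(X_j,\sigma)\ne(0,0)$, one of the steps $j,\dots,j+n$ is active.*

*(b) For $\sigma=0$, some word of at most $3n^2$ parameters maps every state to zero.*

*(c) This word extends to a cycle of length $L\le3N^2$ for which (6) with $\sigma=1$ has an $L$-periodic solution of sum zero.*

**Proof:** (a) At an inactive step, $P_j\in\mathcal P_{p-1}$ and $y_{j+1}=P_j(j+1)$. Suppose that $j$ and $j+1$ are both inactive. Then $P_j-P_{j+1}$ vanishes at the $N$ nodes $j-n+1,\dots,j+1$, and its derivative vanishes at $n+\iota$ of them. These are $p$ zeros with multiplicity, so $P_j=P_{j+1}$.

If $j,\dots,j+n$ are all inactive, they therefore share one interpolant $P\in\mathcal P_{p-1}$. It satisfies $P'=u'$ at the $p$ nodes $j-n,\dots,j+n+\iota$, so $P'=u'$ identically. Comparing degrees gives $\sigma=0$. Then $P$ is constant and $X_j=0$.

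(b) We first map one given nonzero state to zero. Wait at most $n$ steps for an active step $j$. Then prescribe the continuation
$$\xi_1,\dots,\xi_n,\underbrace{0,\dots,0}_{n}.$$
This can be realized if steps $j+1,\dots,j+2n-1$ are active. Each of their states contains at least one of the variables $\xi_i$. Since all coefficients of $\beta$ are nonzero, each activity condition excludes only an affine hyperplane in $\mathbb R^n$. Choose $\xi$ outside these hyperplanes. The state reaches zero in at most $3n$ steps.

A word acts linearly on states. If its action is nonzero, choose a nonzero vector in its range and append a word that annihilates that vector. The rank decreases, so $n$ repetitions suffice.

(c) For $\sigma=1$, the word from (b) acts by an affine map with zero linear part. Its final state is therefore independent of its initial state. Wait at most $n$ further steps for an active step, and prescribe the continuation $\xi_1,\dots,\xi_{2n+1}$.

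As before, this is possible when $\xi$ avoids finitely many affine hyperplanes. Each of their equations involves at most $n$ of the variables. For such a $\xi$, repeat the resulting word periodically. The solution starting from $(\xi_{n+2},\dots,\xi_{2n+1})$ is periodic, and its sum over a period is
$$\xi_1+\dots+\xi_{n+1}+\text{an affine function of }(\xi_{n+2},\dots,\xi_{2n+1}).$$
The equation setting this sum to zero involves at least $n+1$ variables. Its hyperplane differs from each excluded hyperplane, so it is not covered by their union. Choose $\xi$ on it and off the others. The period is at most $3n^2+3n+1\le3N^2$. □

**Convergence theorem:**

**Theorem 1.** *Let $N\ge2$. There are zero-stable cyclic $N$-step methods of period at most $3N^2$ such that, under Assumption 1 and for small $h$,*
$$\max_j|y_j-u(t_j)|\le C(\delta+\varepsilon+h^p),$$
*with $p=2N-1$ for an explicit method and $p=2N$ for an implicit one. The constant is independent of the number of steps. The explicit method evaluates $f$ once per step and is realized by one four-head attention block with a periodic position code.*

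**Proof:** Use (5) with the cycle from Lemma 2. For $F=0$, all increments vanish after the first complete cycle, so the method is zero-stable.

By Lemma 2(c), there is a periodic sequence $e_j$ such that the values $j^p/p!+e_j$, with exact slopes, satisfy (5). Define
$$\tilde y_j=u(t_j)+e_jh^pu^{(p)}(t_j).$$
Fix a step $j$, and let $T$ be the Taylor polynomial of $u$ of degree $p$ at $t_j$. At the nodes involved in that step,
$$\tilde y_i=T(t_i)+e_ih^pT^{(p)}+O(h^{p+1}),\qquad hf(t_i,\tilde y_i)=hT'(t_i)+O(h^{p+1}).$$
The leading terms satisfy (5) exactly. For the part of degree $p$ this is the defining property of $e$, and for lower degrees it holds because (5) has order $p-1$.

Thus $\tilde y$ has residual $O(h^{p+1})$, and $\tilde y_j-u(t_j)=O(h^p)$. Lemma 1 gives the estimate. Component 4 gives the attention block. □

## 3.1 Main results on optimality

No choice of weights improves on Theorem 1. Moreover, a smooth block needs some dependence on $j$ or $h$ to gain even one order over Adams–Bashforth.

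**Theorem 2.** *Let $N\ge2$.*

*(a) No explicit $N$-token rule has order greater than $2N-1$. If $N\ge3$, no implicit rule has order greater than $2N$. In particular,*
$$\kappa(N,p)<\infty\quad\Longleftrightarrow\quad p\le2N-1.$$

*(b) An explicit rule that is independent of $j$ and $h$, and is differentiable at the origin, cannot have order $N+1$.*

**Proof:** (a) Put $p=2N-1+\iota$, and suppose that (1) holds with an exponent $p'>p$. Let $H$ be the matrix that advances a window of values under (5) when $\theta=0$ and all slopes vanish.

Consider a window $v$ with zero slopes and $\|v\|_\infty\le\eta h^p$. If $\eta=\eta(N)$ is small, its interpolant $u(t)=P_j(t/h)$ solves a test problem. Applying (1) to one step from exact data gives
$$\Phi_{j,h}(v;0)=P_j(j+1)+O(h^{p'}), \tag{7}$$
uniformly in $v$ and $j$.

Now solve the test problem $u=0$ from the window $\delta v$, where $\|v\|_\infty\le1$ and $\delta=\eta h^p/(2K)$. By (1), for small $h$ every later window has norm at most $\eta h^p$. So (7) applies at every step.

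For fixed $m$, the window after $m$ steps, divided by $\delta$, tends to $H^mv$ as $h\to0$. By (1), $\|H^m\|_\infty\le K$ for every $m$. The constant formula $\theta=0$ is therefore zero-stable and has order $p$. This contradicts the first barrier.

(b) Suppose that $\Phi$ has order $N+1$. The problem $u=0$ gives $\Phi(0)=0$. Let $\Psi=D\Phi(0)$, viewed as a linear $N$-step formula with first characteristic polynomial $\rho$.

Apply (1) with $u=0$ and $\delta=h$, and let $h\to0$ with the number of steps fixed. This shows that $\Psi$ is zero-stable.

For $U\in\mathcal P_{N+1}$, take the same limit for $u=\eta h^{N+1}U(t/h)$, with small $\eta$ and exact starting values. The errors $e_j$ of $\Psi$ on $U$ are then bounded in $j$. The residual of $U$ in $\Psi$ is a polynomial in $j$, and it equals $-\rho(E)e$, where $E$ is the shift.

For $U(t)=t$, boundedness of the residual gives $\rho(1)=0$. Hence, for every $U\in\mathcal P_{N+1}$, the partial sums of the residual are bounded, and so the residual vanishes. Thus $\Psi$ has order $N+1$, again contradicting the first barrier. □

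## 3.2 An example

For $N=2$, alternate the two formulas
$$y_{j+1}=y_j+\tfrac h2(3F_j-F_{j-1}),\qquad y_{j+1}=\tfrac53y_{j-1}-\tfrac23y_j+\tfrac h3(7F_j+F_{j-1}).$$
Each has order two, and the second is unstable on its own. Substituting the first, used at the previous step, into the second gives
$$y_{j+1}=y_{j-1}+\tfrac h3(7F_j-2F_{j-1}+F_{j-2}).$$
This is Nyström's formula of order three. The values in the window have retained a slope that has already left it.

## 4.1 Algorithm analysis

### 4.1.1 Effect of the order on error amplification

Adams–Bashforth gives $\kappa(N,N)=1$. The next theorem gives the price of further orders. It is the form in which the first barrier survives for learned rules.

**Theorem 3.** *There is an absolute constant $C$ such that*
$$\kappa(N,N+d)\ge\frac1{8N^2}\binom N{\lfloor d/2\rfloor}\qquad(2\le d\le N-1),$$
$$\kappa(N,N+d)\le(N/d)^{Cd}\qquad(1\le d\le N/20).$$
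*The upper bound is achieved by a cyclic method of period at most $3N$. Consequently,*
$$(N/d)^{d/8}\le\kappa(N,N+d)\le(N/d)^{Cd}\qquad(10\le d\le N/20).$$

**Proof of the lower bound:** Put $p=N+d$, $\nu=p-2$ and $k=\lfloor d/2\rfloor$. Let
$$\Omega(t)=t(t-1)\cdots(t-\nu+1),\qquad U(t)=\int_{k-1}^t\Omega .$$
For a small $\eta$ independent of $h$, the polynomial $u=\eta h^{p-1}U(t/h)$ solves a test problem. Start from its exact values at the nodes $k-1,\dots,k-1+n$. By (1),
$$y_\nu-y_{\nu-1}=\eta h^{p-1}\langle\Omega\rangle_{\nu-1}+O(h^p).$$
All slopes used up to this point vanish. The same numbers therefore form a run for the test problem $u=0$, with starting errors at most $\eta h^{p-1}n\max_i|\langle\Omega\rangle_i|$. Here $i$ ranges over the cells of the starting window. Applying (1) to this run and letting $h\to0$ gives
$$\langle\Omega\rangle_{\nu-1}\le2Kn\max_i|\langle\Omega\rangle_i|.$$

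The left side is $\int_0^1s(s+1)\cdots(s+\nu-1)\,ds\ge(\nu-1)!/2$. On a starting cell we have $k\le i+1\le\nu-k$, so
$$|\Omega|\le(i+1)!\,(\nu-1-i)!\le\nu!\Big/\binom\nu k .$$
Hence $K\ge\binom\nu k/(4n\nu)\ge\binom Nk/(8N^2)$.

For $10\le d\le N/20$, put $x=N/k\ge40$. Since $k\ge5$, we have $8k^2\le40^{0.3k}$. The bound is then at least $x^{k-2}/(8k^2)\ge x^{0.3k}\ge(N/d)^{d/8}$. □

For the upper bound assume $1\le d\le N/20$. Write $a\lesssim b$ for $a\le(N/d)^{Cd}b$ with an absolute $C$. Fixed powers of $N$, and factors exponential in $d$, are $\lesssim1$.

**Lemma 3.** *Let $\omega=t(t-1)\cdots(t-\nu+1)$ with $N-2d\le\nu\le N$. Then $|\omega|\lesssim\nu!$ on $[0,\nu+2d]$. Suppose also that $\deg r<D\le3d$, and that $|\langle\omega r\rangle_i|\le1$ on $2D$ consecutive cells in $[0,8d]$. Then $\nu!\,|r|\lesssim1$ on $[0,2N]$.*

**Proof:** On $[0,\nu+2d]$ we have $|\omega|\le\nu!\binom{\nu+2d}{2d}\lesssim\nu!$.

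For $0\le i<8d$, integrating over the middle half of cell $i$ gives
$$|\langle\omega\rangle_i|\ge\frac{i!\,(\nu-2-i)!}{32}\gtrsim\nu!,$$
because $\binom{\nu-2}i\le(eN/8d)^{8d}$. By the mean value theorem, each of the given cells contains a point at which $\nu!|r|\lesssim1$.

Taking every other cell yields points $\xi_0,\dots,\xi_{D-1}$ with $|\xi_l-\xi_{l'}|\ge|l-l'|$. On $[0,2N]$, the absolute values of their Lagrange basis polynomials sum to at most $(4N)^{D-1}/(D-1)!\lesssim1$. □

**Proof of the upper bound:** Let $V_j=\omega_j\mathcal P_{d-1}$, with $\iota=0$. We construct coefficients $a_{ji}$ that satisfy (3) and use only the $8d$ oldest cells of the window. The first part of the cycle creates exact relations between increments. The second part uses these relations to produce zeros.

*Step 1: Plain formulas.* Apply Lemma 3 with $\nu=N$ and $D=d$. There is $1\le\Gamma\lesssim1$ such that, for any set $S$ of $2d$ consecutive cells among the $8d$ oldest,
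$$\max_{j-n\le i\le j}|\langle w\rangle_i|\le\Gamma\max_{i\in S}|\langle w\rangle_i|\qquad(w\in V_j). \tag{8}$$
By the Hahn–Banach theorem, (3) has a solution supported on $S$ with $\ell^1$ norm at most $\Gamma$. Put $c=1/(2\Gamma)$.

*Step 2: Paired formulas.* Let $j'=j+2d$. The windows at $j$ and $j'$ share $\nu=N-2d$ nodes. Translate these to $0,\dots,\nu-1$. Then $\omega_j=\omega A$ and $\omega_{j'}=\omega B$, where
$$A=\prod_{l=1}^{2d}(t+l),\qquad B=\prod_{l=0}^{2d-1}(t-\nu-l).$$
Take $w_0=\omega Ar_0\in V_j$ and $w_1=\omega Br_1\in V_{j'}$. Suppose that $|\langle w_0+w_1\rangle_i|\le1$ on the first $6d$ shared cells. Lemma 3, with $D=3d$, gives $\nu!|r|\lesssim1$ on $[0,2N]$ for $r=Ar_0+Br_1$.

The interval $I=[\nu-1,\nu+2d]$ contains cells $j$ and $j'$. On $I$, the positive polynomial $A$ varies by a factor of at most $4^d$. At $\nu,\dots,\nu+d-1$ we have $r_0=r/A$. Interpolation from these points to $I$ costs a factor of at most $(6d)^{d-1}/(d-1)!\le e^{6d}$.

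It follows that $\nu!|Ar_0|\lesssim1$ on $I$, and by subtraction $\nu!|Br_1|\lesssim1$ on $I$. Therefore
$$|\langle w_0\rangle_j|+|\langle w_1\rangle_{j'}|\lesssim1.$$
By homogeneity, $\langle w_0\rangle_j+c^{-1}\langle w_1\rangle_{j'}$ is a well-defined linear function of the $6d$ cell integrals of $w_0+w_1$. Extend it to a form $\ell$ on $\mathbb R^{6d}$ with $\ell^1$ norm $\lesssim1$.

Use $\ell$ at step $j$ and $c\ell$ at step $j'$, applied to those same cells. Both satisfy (3). In any run with $F=0$ that performs both steps,
$$x_{j+2d}=c\,x_j. \tag{9}$$

*Step 3: Cancelling formulas.* Suppose that cells $i_0,\dots,i_0+4d-1$ are among the $8d$ oldest at step $j$. Apply (8) with $S$ the last $2d$ of them. Since $c\Gamma=1/2$, we obtain
$$|\langle w\rangle_j|\le2\Gamma\max_{i_0\le i<i_0+2d}\bigl|\langle w\rangle_{i+2d}-c\langle w\rangle_i\bigr|\qquad(w\in V_j).$$
So (3) has a solution whose increment part is
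$$\sum_{i_0\le i<i_0+2d}\lambda_i(x_{i+2d}-cx_i),\qquad\sum|\lambda_i|\le2\Gamma.$$

*Step 4: The cycle.* Let $L_1$ be the least multiple of $4d$ that is at least $n$. Divide steps $0,\dots,L_1-1$ into groups of $4d$. In each group, pair each of the first $2d$ steps with the step $2d$ later.

Then perform steps $j=L_1,\dots,L_1+n-1$ as follows.

- If $j-n\le L_1-4d$, the $8d$ oldest cells contain a whole group. Use a cancelling formula on that group. For $F=0$, (9) gives $x_j=0$.
- Otherwise they contain the cells $L_1,\dots,L_1+2d-1$. Use a plain formula on these. For $F=0$, induction gives $x_j=0$.

Thus one complete cycle, of length $L=L_1+n\le3N$, makes all increments in the window zero.

*Step 5: The amplification.* A run with $F=0$ contains a complete cycle within its first $6N$ steps, and is constant afterwards. Until then, each increment is a combination, with $\ell^1$ norm $\lesssim1$, of increments at least $N/2$ steps older. At most twelve such factors can multiply. Summing at most $6N$ increments shows that the method is zero-stable with $K\lesssim1$.

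Every formula has order $N+d$ by (3). On test problems the method is linear, so Lemma 1 and superposition give (1) with this $K$. □

### 4.1.2 Stiff problems

A cyclic method is *A-stable* if its solutions of $u'=\lambda u$ are bounded by a constant times the starting values, uniformly for $\operatorname{Re}h\lambda\le0$.

It is *algebraically stable* [13] if there are numbers $b_j\ge0$ and a positive semidefinite quadratic form $G$ on windows $(y_i,hF_i)$ such that
$$G(\text{window at }L)\le G(\text{window at }0)+2\sum_{j=1}^Lb_j\,y_j\,hF_j \tag{10}$$
for all starting windows and all $F_1,\dots,F_L$. We require $G$ to be positive on the constant window $y=1$, $F=0$. This is the standard criterion for contractivity on dissipative nonlinear problems.

**Theorem 4.** *(a) For every $p$, there is an A-stable cyclic method on the uniform grid whose formulas all have order $p$. Each step solves one equation of backward Euler form.*

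*(b) No cyclic method whose formulas all have order three is algebraically stable.*

**Proof:** (a) We first need a real polynomial $R$ with
$$R(0)=0,\qquad R\bigl(\tfrac1{1-z}\bigr)=e^z+O(z^{p+1}),\qquad |R(w)|\le1\ \text{ for }|w-\tfrac12|\le\tfrac12.$$
Approximations with one real pole are classical (see [14]); here is a short construction.

Choose $m$ with $2m-1\ge p$. The $(m-1,m)$ Padé approximant $R_0=P/Q$ of $e^z$ has order $2m-1$ and no poles in $\operatorname{Re}z\le0$. It satisfies $|Q(iy)|^2-|P(iy)|^2=c_0y^{2m}$ with $c_0>0$ [15].

In the variable $w=1/(1-z)$, the function $R_0$ is therefore holomorphic near the closed disc and vanishes at $0$. On the boundary it satisfies $1-|R_0|\ge c_1|1-w|^{2m}$ with $c_1>0$. Write
$$R_0=T(w)+w(1-w)^{2m}g(w),$$
where $T$ is a real polynomial and $g$ is holomorphic near the disc. Replace $g$ by a Taylor polynomial at $1/2$ with error at most $c_1$ on the disc. By the maximum principle, the resulting polynomial $R=\sum_{l=1}^sr_lw^l$ has the required properties.

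Put $L=s(p+1)$, and let $J=(1-L\,d/dt)^{-1}$ on $\mathcal P_p$. Then $R(J)$ is translation by $L$. Number the nodes of each cycle $1,\dots,L$, and divide them into $s$ consecutive groups of $p+1$.

A cycle starts from a polynomial $O_0\in\mathcal P_p$. At the nodes of group $l$, solve
$$y_j-Lh\,f(t_j,y_j)=(J^{-1}O_{l-1})(j),$$
and let $O_l\in\mathcal P_p$ interpolate the resulting values. Start the next cycle from
$$O_0^{\rm new}=\sum_{l=1}^sr_lJ^lO_l.$$
Every right side is a fixed combination of the last $2L$ values, so this is a cyclic multistep method. For data from $u\in\mathcal P_p$, all $O_l$ equal $u$ and $O_0^{\rm new}=u(\cdot+L)$. Thus each formula has order $p$.

For $u'=\lambda u$, put $w=1/(1-Lh\lambda)$. Then $O_l=w^lJ^{-l}O_0$, and hence $O_0^{\rm new}=R(w)O_0$. Since $|w|\le1$ and $|R(w)|\le1$, the method is A-stable.

(b) Take $h=1$. For $P\in\mathcal P_3$, let $Q_0(P)$ be the value of $G$ on the window of $P$ ending at $0$. Put
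$$Q_j(P)=Q_0(P)+\sum_{i=1}^jb_i(P^2)'(i).$$
Apply (10) with $F_i=P'(i)$ for $i\le j$ and $F_i=0$ afterwards. This gives $Q_j\ge0$. Using exact slopes throughout gives
$$\Delta(P):=Q_L(P)-Q_0\bigl(P(\cdot+L)\bigr)\ge0.$$
We use the same letters for the associated bilinear forms. Direct expansion gives $\Delta(1,1)=0$ and $\Delta(t,t)=\Delta(1,t^2)$. By semidefiniteness, first $1$ and then $t$ lie in the kernel of $\Delta$.

Put $\ell_\tau=t-\tau$ and
$$g_j(\tau)=3Q_j(\ell_\tau,\ell_\tau^2)-Q_j(1,\ell_\tau^3).$$
Then $g_j'(\tau)=-6Q_j(\ell_\tau)$. Also $g_j(j)=g_{j-1}(j)$, since $(\ell_j^3)'(j)=0$. The kernel property gives $g_L(L)=g_0(0)$. Summing over the cycle yields
$$\sum_{j=0}^{L-1}\int_j^{j+1}Q_j(\ell_\tau)\,d\tau=0.$$
So $Q_0(\ell_\tau)=0$ for all $\tau\in[0,1]$. Its $\tau^2$ coefficient is $Q_0(1)$, which was assumed positive. This is a contradiction. □

*[13] K. Burrage and J. C. Butcher, BIT 20 (1980), 185–203. [14] B. Orel, Real pole approximations to the exponential function, BIT 31 (1991). [15] E. Hairer and G. Wanner, Solving Ordinary Differential Equations II, Sections IV.3–IV.4.*

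## 4.2 Summary

- The highest order of a stable explicit $N$-token rule is **exactly $2N-1$**. One attention block with a periodic position code attains it. A fixed smooth block does not gain even one order over Adams–Bashforth.
- Gaining $d$ orders costs an amplification of **$(N/d)^{\Theta(d)}$** for $10\le d\le N/20$. Any fixed gain is possible at a cost polynomial in $N$. A gain proportional to $N$ requires an exponential cost, however the weights are learned.
- Periodic weights also remove the second barrier for A-stability. For algebraic stability, the formulas remain limited to order two.

## 4.3 Future work

- Theorem 3 leaves a gap for $d>N/20$. In particular, $\kappa(N,2N-1)$ is finite and grows at least exponentially, but its exact growth is not determined here.
- Theorems 1 and 4(a) use different methods. It remains open whether one method can be A-stable and have order close to $2N$.
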